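# Mixed constrained control problems with folds: absolute continuity of the costate and sharp growth of the multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimal control problems with $C^3$ dynamics and mixed equality and inequality constraints, along minimizers on which the Mangasarian–Fromovitz condition fails. We assume that it fails only at interior times where the control is continuous, and only at folds, where the set of feasible controls shrinks nondegenerately to a point. If the dynamics is transversal to these folds, the weak maximum principle holds in classical form, with an absolutely continuous costate and integrable multipliers. No coercivity is assumed, and there may be infinitely many degenerate times. Near such a time $t_0$ the multipliers are governed by one number $\chi$, computed from the dynamics and the constraints. They are bounded if $\chi<1$, grow at most logarithmically if $\chi=1$, and are $O(|t-t_0|^{-\kappa})$ with $\kappa=1-2/(\sqrt{1+8\chi}-1)$ if $\chi>1$. These rates are attained. Without transversality the principle can fail, even when the active constraints have uniformly full rank almost everywhere.

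*Keywords:* Optimal control; Nonregular mixed constraints; Weak maximum principle; Regularity of multipliers

## 1. Introduction

This paper is about what happens to the multipliers of mixed constraints when the usual rank condition breaks down along a minimizer. We consider

$$
\text{(P)}\quad\begin{cases}\text{Minimize } l(x(0),x(1))+\int_0^1L(t,x(t),u(t))\,dt\\ \text{subject to}\\ \dot x(t)=f(t,x(t),u(t))&\text{a.e.},\\ b(t,x(t),u(t))=0,\quad g(t,x(t),u(t))\le0&\text{a.e.},\\ (x(0),x(1))\in C_0\times C_1,\end{cases}
$$

where $b$ and $g$ are vector valued. A *process* is a pair $(x,u)\in W^{1,1}([0,1];\mathbb R^n)\times L^\infty([0,1];\mathbb R^k)$ satisfying the constraints. A *weak local minimizer* $(\bar x,\bar u)$ is a process that minimizes the cost among the processes uniformly close to it. We write $c=(b,g)$, and a bar denotes evaluation along $(\bar x,\bar u)$.

Let $\Upsilon$ be the Jacobian with respect to $u$ of the equalities and the active inequalities. De Pinho [7] proposed the condition $\det\bar\Upsilon\bar\Upsilon^{\mathrm T}\ge K>0$ a.e. as a minimal hypothesis for the weak maximum principle, and stated an estimate that makes the multipliers bounded when the data are smooth. We ask what becomes of the multipliers when this determinant does reach zero, in the simplest way. The model is a constraint $|u|^2\le h(t,x)$ along a trajectory that touches $\{h=0\}$. We call such a point a *fold*. A vehicle that takes the apex of a curve at the limit of friction passes through one.

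Classical multipliers are known to exist under the bounded slope condition [4], under the weak basic constraint qualification with calmness [12], and under a sequential qualification [13]. The first two do not cover our situation. The weak basic qualification fails at every fold treated in Theorem 3.1, and in Example 3.1 the slope is not integrable along the minimizer.

Without such conditions, one has multipliers that are finitely additive measures [2], or the local minimum principle of the Dubovitskii–Milyutin school. In the latter, as presented by Dmitruk and Osmolovskii [8], the costate has bounded variation and its equation contains a measure carried by the degenerate times. The closest work on removing such terms is that of Becerril and Cortez [1]. For one inequality, and mainly for degeneracy at the endpoints, they give conditions for nondegeneracy, normality and the vanishing of the finitely additive part. They also point out the role of the nonintegrability of $|\bar g_u|^{-1}$, which reappears in Step 3 below. For pure state constraints, absolute continuity of the costate is known under coercivity or monotonicity assumptions involving the Hamiltonian [9,11].

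We show that at interior folds, under a transversality condition and for any smooth running cost, the measure can be absorbed into an integrable multiplier. We then find the exact worst-case growth of that multiplier. We know of no earlier result giving this growth. The main device is a pair of nonlinear functions of the costate which satisfy, up to bounded errors, decoupled linear equations. The results require smooth data and do not include the abstract control set allowed in [7].

## 2. Preliminaries

We write $N_C$ for the limiting normal cone and $\partial$ for the limiting subdifferential [15]. The letter $C$ without an index denotes constants. Throughout we assume:

(H1) $f,L,b,g$ are of class $C^3$ in $(t,x,u)$, $l$ is locally Lipschitz, and $C_0,C_1$ are closed.

A point $z=(t,x,u)$ is *feasible* if $b(z)=0$ and $g(z)\le0$. A vector $m=(q,r)$ is *complementary* at $z$ if $r\ge0$ and $r\cdot g(z)=0$. A feasible point is *irregular* if $c_u^{\mathrm T}m=0$ for some complementary $m\neq0$. Otherwise it is *regular*; this is the Mangasarian–Fromovitz condition.

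**Definition.** A feasible point $z_0$ with at least one active inequality is a *fold* if

* $\ker\Upsilon(z_0)^{\mathrm T}$ is spanned by one vector $\nu_0$, all of whose inequality components are positive;
* the Hessian of $\nu_0\cdot c$ in $u$ is positive definite on $\ker\Upsilon(z_0)$.

When working near a fold we discard the inequalities inactive there. Let $j$ be the index of the first remaining inequality, and let $c'$ be $c$ with $c_j$ removed. At $z_0$ the matrix $c'_u$ has full row rank and kernel $\ker\Upsilon$. The implicit function theorem gives $C^2$ functions $\hat u(t,x)$ and $\nu(t,x)$ with

$$c'(t,x,\hat u)=0,\qquad c_u(t,x,\hat u)^{\mathrm T}\nu=0,\qquad \nu_j=1 .$$

Set $h(t,x)=-c_j(t,x,\hat u)$. Differentiating $h=-\nu\cdot c(t,x,\hat u)$ gives

$$\nabla_{t,x}h=-c_{t,x}(t,x,\hat u)^{\mathrm T}\nu,\tag{1}$$

so $h$ is $C^3$. Let $Q(t,x)$ be the Hessian of $\nu\cdot c$ in $u$ at $\hat u$. Choose a $C^1$ matrix $E(t,x)$ whose columns form a basis of $\ker c'_u(t,x,\hat u)$ with $E^{\mathrm T}QE=2\,\mathrm{Id}$. With $f$ and $f_u$ evaluated at $(t,x,\hat u)$, define

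$$a=h_t+h_xf,\qquad \alpha=a_t+a_xf,\qquad \beta=E^{\mathrm T}f_u^{\mathrm T}\nabla_xh .\tag{2}$$

These functions are $C^1$, and $|\beta|$ does not depend on the choice of $E$. The *index* of a fold with $\beta\ne0$ is $\chi=\alpha/|\beta|^2$. For $\chi>0$ we put

$$\kappa=1-\frac{2}{\sqrt{1+8\chi}-1}.$$

Thus $\kappa=0$ for $\chi=1$, and $0<\kappa<1$ for $\chi>1$.

**Lemma 2.1.** *The following hold, with uniform constants, at all feasible points $(t,x,u)$ in a neighborhood of a fold.*

(a) *$h\ge0$. With $s=\sqrt h$, there is a vector $\omega$ such that $u-\hat u=E\omega+O(s^2)$ and $|\omega|\le s+O(s^2)$.*

(b) *If $m$ is complementary, $\mu=m_j$ and $P=c_u^{\mathrm T}m$, then*
$$m=\mu\nu+O(|P|),\qquad \mu s=O(|P|),$$
$$E^{\mathrm T}P=2\mu\omega+O(s|P|),\qquad |E^{\mathrm T}P|=2\mu s+O(s|P|).$$

(c) *The point is irregular if and only if $s=0$.*

**Proof.** Put $e=u-\hat u$ and $\Lambda=\nu(t,x)\cdot c(t,x,u)$. Let $E\omega$ be the orthogonal projection of $e$ on $\ker c_u'(t,x,\hat u)$. Expanding $c'$ at $\hat u$ gives $e=E\omega+O(|c|+|e|^2)$. Expanding $\Lambda$ then gives
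$$h=-\Lambda+|\omega|^2+O(|e||c|+|e|^3).$$
By feasibility $|c|\le -C\Lambda$. Also $|e|=O(|\omega|+|c|)$. On a small neighborhood the error term can therefore be absorbed, and $|c|+|\omega|^2\le Ch$. Hence $e=O(s)$ and $|\omega|^2=s^2+\Lambda+O(s^3)$. This proves (a), and shows that $|\omega|=s+O(s^2)$ when $c=0$.

Write $m=\mu\nu+m'$ with $m'_j=0$. Then $P=\mu\Lambda_u+c_u'^{\mathrm T}m'$, where $\Lambda_u=QE\omega+O(s^2)$ and $c'_uE=O(s)$. Since $c'_u$ has full row rank,
$$m'=O(|P|+\mu s),\qquad E^{\mathrm T}P=2\mu\omega+O(s|P|+\mu s^2).$$
If some inequality component of $m$ vanishes, the first estimate gives $\mu=O(|P|)$, and (b) follows. Otherwise $c=0$, so $|\omega|=s+O(s^2)$. The second estimate then gives $\mu s=O(|P|)$, and (b) follows again.

If $s=0$, then $u=\hat u$ and the vector $\nu$ shows that the point is irregular. The converse is (b) with $P=0$. □

Given a process $(\bar x,\bar u)$, let $\mathcal G$ be the support of the image of Lebesgue measure under $t\mapsto(t,\bar x(t),\bar u(t))$. This is the closure in measure used in [8]. It is a compact set of feasible points. After changing $\bar u$ on a null set, it contains $(t,\bar x(t),\bar u(t))$ for every $t$. A *phase time* is a time over which $\mathcal G$ has an irregular point. The phase times form a compact set $D$.

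(H2) $0,1\notin D$, and over each $t\in D$ the set $\mathcal G$ consists of one point, which is a fold.

In particular $\bar u$ is continuous at each phase time. If $b$ is affine and $g$ is convex in $u$, the one-point requirement holds automatically at a fold. Indeed, the set of feasible controls is then convex, and by Lemma 2.1(a) the fold is isolated in it.

The Hamiltonian is $H=p\cdot f-m\cdot c-\lambda L$, so $m$ has the opposite sign to the multiplier in [7]. The next statement is a form of the known principle with measures [2,8]. We derive it in the form we need.

**Proposition 2.2.** *Let $(\bar x,\bar u)$ be a weak local minimizer satisfying* (H1) *and* (H2). *There exist $\lambda\ge0$, $p$ of bounded variation, $m\in L^1$ and a vector measure $\eta$ supported in $D$, not all zero, such that $m(t)$ is complementary a.e.,*
$$-dp=\bar H_x\,dt-\bar c_x^{\mathrm T}d\eta,\qquad \bar H_u=0\ \text{ a.e.},\tag{3}$$
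$$(p(0),-p(1))\in\lambda\partial l(\bar x(0),\bar x(1))+N_{C_0\times C_1}(\bar x(0),\bar x(1)).\tag{4}$$
*Near each phase time, $\eta=\nu\eta_0$ for a scalar measure $\eta_0\ge0$.*

**Proof.** For $y=(x,u)\in Y=W^{1,1}\times L^\infty$, let $\mathcal J(y)$ be the integral cost and $\Gamma y=(x(0),x(1))$. Put
$$\Phi(y)=(\dot x-f,b,g)\in L^1\times L^\infty\times L^\infty,\qquad \mathcal K=\{0\}\times\{0\}\times L^\infty_- .$$
The matrix $b_u$ has full row rank on $\mathcal G$, so the equality part of $\Phi'(\bar y)$ is onto. Hence the convex set $\Phi(\bar y)+\Phi'(\bar y)Y-\mathcal K$ has nonempty interior. We claim that
$$\lambda \mathcal J'(\bar y)+\Gamma^*\xi+\Phi'(\bar y)^*\zeta=0\tag{5}$$
for some nonzero $(\lambda,\xi,\zeta)$, with $\lambda\ge0$, $\xi$ in the right side of (4), and $\zeta\in N_{\mathcal K}(\Phi(\bar y))$.

If $0$ is not interior to that convex set, separation gives (5) with $\lambda=0$ and $\xi=0$. Otherwise Robinson's condition holds at $\bar y$, and hence uniformly at nearby points of $\Phi^{-1}(\mathcal K)$ [3]. Apply Ekeland's principle to
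$$\Big[\big(\mathcal J(y)+l(e)-\mathcal J(\bar y)-l(\Gamma\bar y)+i^{-2}\big)_+^2+|\Gamma y-e|^2\Big]^{1/2},$$
for $y\in\Phi^{-1}(\mathcal K)$ near $\bar y$ and $e\in C_0\times C_1$. This function is positive by optimality. We obtain points $(y_i,e_i)\to(\bar y,\Gamma\bar y)$. The first order conditions in $y$ and in $e$ give the required relations at $(y_i,e_i)$ up to errors $1/i$, with $\lambda_i^2+|\xi_i|^2=1$. Robinson's condition bounds $\zeta_i$, and a weak\* cluster point satisfies (5).

Write $\zeta=(p,M)$ with $M\in(L^\infty)^*$. Decompose $M=m\,dt+M_s$, with $M_s$ purely finitely additive [16]. Both parts have nonnegative inequality components, which annihilate $\bar g$. Variation of $u$ in (5) and uniqueness of the decomposition give
$$\bar H_u=0\ \text{a.e.},\qquad \langle M_s,\bar c_uw\rangle=0\quad\text{for all }w\in L^\infty .$$

Let $t_0\notin D$. By regularity and compactness, there are $w\in L^\infty$ and $\delta>0$ with $\bar b_uw=0$ and $\bar g+\bar g_uw\le-\delta$ near $t_0$. Testing with $w$, cut off to a neighborhood of $t_0$, shows that the inequality components of $M_s$ vanish there. The equality components then vanish there too, because $\bar b_u$ is uniformly onto.

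Let $\eta$ represent $M_s$ on continuous functions. It is supported in $D$. Moreover $\langle M_s,\varphi\rangle=\int\varphi\,d\eta$ for every bounded measurable $\varphi$ continuous at the points of $D$, as one sees by comparing $\varphi$ with a continuous extension of $\varphi|_D$. By (H2) this applies to $\bar c$, $\bar c_x$ and $\bar c_u$.

Variation of $x$ in (5) now gives (3) and $\xi=(p(0),-p(1))$. The density of $\eta$ with respect to $|\eta|$ is complementary and lies in $\ker\bar c_u^{\mathrm T}$, so Lemma 2.1(b) gives $\eta=\nu\eta_0$. Finally, $\eta=0$ forces first the inequality components and then the equality components of $M_s$ to vanish. This proves nontriviality. □

## 3. Main results

Our transversality hypothesis says that the controls available near a fold act on $h$ to first order:

(H3) $\beta\ne0$ at the fold over each phase time.

**Theorem 3.1.** *Let $(\bar x,\bar u)$ be a weak local minimizer for* (P) *satisfying* (H1)–(H3). *Then there exist $\lambda\ge0$, $p\in W^{1,1}$ and $m=(q,r)\in L^1$ such that*

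(i) $\lambda+\|p\|_\infty\ne0$;

(ii) $-\dot p=\bar H_x$ *and* $\bar H_u=0$ *a.e.*;

(iii) $r\ge0$ *and* $r\cdot\bar g=0$ *a.e.*;

(iv) *the transversality condition* (4) *holds.*

*The set $D_*$ of phase times with index $\chi\ge1$ is finite. For every such triple $(\lambda,p,m)$ satisfying* (ii) *and* (iii), *$m$ is essentially bounded outside any neighborhood of $D_*$. For almost every $t$ near $t_0\in D_*$,*
$$|m(t)|\le\begin{cases}C\log(1/|t-t_0|)&\text{if }\chi=1,\\ C|t-t_0|^{-\kappa}&\text{if }\chi>1.\end{cases}\tag{6}$$

So the costate is Lipschitz if $D_*$ is empty, and it is Hölder continuous of exponent $1-\kappa$ near a phase time of index $\chi>1$. The set $D$ may contain intervals or Cantor sets.

For a single inequality with $g_{uu}$ positive definite, every irregular point is a fold. The hypotheses (H2) and (H3) then say only that $0,1\notin D$ and that $g_xf_u\ne0$ at phase times. The restriction $0,1\notin D$ cannot be dropped, by [8, Example 1].

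The second theorem is a converse for all control-affine systems with constraints convex in the control.

**Theorem 3.2.** *Let $f,b,g$ be $C^3$, with $f,b$ affine and $g$ convex in $u$. Let $z_0=(t_0,x_0,u_0)$ be a fold at which $a=0$, $\alpha>0$ and $\nabla_xh\ne0$. For each small $T>0$ there is a point $x^*$ with the following property. The problem of minimizing $|x(t_0-T)-x^*|^2$ on $[t_0-T,t_0+T]$, subject to the dynamics and the mixed constraints and with free endpoints, has a global minimizer that satisfies* (H2) *on this interval and has exactly one phase time $t_*$. The fold $z_*$ over $t_*$ tends to $z_0$ as $T\to0$. Furthermore:*

(a) *If $\beta(z_*)=0$, no $\lambda\ge0$, $p\in W^{1,1}$, $m\in L^1$ satisfy* (i)–(iv).

(b) *If $\beta(z_*)\ne0$, then for every triple satisfying* (i)–(iv) *there is $\delta>0$ such that, with $\kappa$ computed at $z_*$,*
$$\int_{t_*-\tau}^{t_*}|m(t)|\,dt\ge\delta\,\tau^{1-\kappa}\qquad\text{for all small }\tau>0 .$$

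In case (b) with $\chi>1$, the exponent in (6) cannot be lowered, and $m\notin L^{1/\kappa}$ by Hölder's inequality. Case (a) occurs whenever $\beta$ vanishes at all folds near $z_0$, for instance when $\ker\Upsilon(z_0)=\{0\}$.

**Example 3.1.** Let $\varepsilon\ge0$. On $[-1,1]$, with free endpoints, minimize $\int_{-1}^1x\,dt$ subject to
$$\dot x=t+\varepsilon u_1,\qquad u_1^2-x\le0,\qquad u_2=0 .$$
Here $h=x$, $a=t$, $\alpha=1$ and $|\beta|=\varepsilon$.

Suppose $\varepsilon>0$, so that $\chi=\varepsilon^{-2}$. Let $\rho>0$ solve $2\rho^2+\varepsilon\rho=1$, and note that $\varepsilon/(2\rho)=1-\kappa$. The pair $\bar x=\rho^2t^2$, $\bar u=(-\rho t,0)$ is a process with $D=\{0\}$. The conditions (ii) and (iv) read
$$q=0,\qquad (1-\kappa)p=-tr,\qquad -\dot p=r-\lambda,\qquad p(\pm1)=0 .$$
Their solutions are given by
$$r(t)=\lambda(1-\kappa)\frac{|t|^{-\kappa}-1}{\kappa}\quad(\chi\neq1),\qquad r(t)=\lambda\log\frac1{|t|}\quad(\chi=1).$$
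Taking $\lambda=1$ shows, by convexity of the problem, that the process is optimal. So both rates in (6) are attained. Note that $\det\bar\Upsilon\bar\Upsilon^{\mathrm T}=4\rho^2t^2$, and that the slope $|\bar g_x|/|\bar g_u|=1/(2\rho|t|)$ is not integrable.

Suppose $\varepsilon=0$. Every trajectory has the form $x(0)+t^2/2$ with $x(0)\ge0$, so $\bar x=t^2/2$, $\bar u=0$ is optimal. The inequality is inactive for $t\neq0$, hence $\det\bar\Upsilon\bar\Upsilon^{\mathrm T}=1$ a.e. However, (ii)–(iv) give $r=0$, $\dot p=\lambda$ and $p(\pm1)=0$, contradicting (i).

Thus the rank condition on the active constraints is not sufficient, and Theorem 3.1 of [7] does not hold as stated. Its proof takes the vector $e_k$ of Lemma 4.1 there to have norm one, which is not justified when $x_k(1)=y_k(1)$.

**Example 3.2.** Consider minimum time travel along a path with $C^3$ curvature $K(t)>0$, where $t$ is arc length [14]. With $x>0$ the squared speed, one minimizes $\int x^{-1/2}dt$ subject to
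$$\dot x=2u,\qquad u^2+K^2x^2\le1 .$$
The irregular points are those with $u=0$ and $Kx=1$, and all are folds with $|\beta|=4K$. Theorem 3.1 therefore applies to every weak local minimizer with $K\bar x<1$ at both ends. At a phase time $K'=0$ (see Step 1 below) and $\chi=-K''/(8K^3)$. The multiplier is bounded if $-K''<8K^3$ at all phase times.

## 4. Proof of Theorem 3.1

Let $(\lambda,p,m,\eta)$ be as in Proposition 2.2. The estimates below use neither (4) nor nontriviality. They therefore also apply, with $\eta=0$, to any triple satisfying (ii) and (iii).

Put $\Pi=\lambda+|p|$, or $\Pi=|p|$ if $L\equiv0$. By stationarity,
$$P:=\bar c_u^{\mathrm T}m=\bar f_u^{\mathrm T}p-\lambda\bar L_u=O(\Pi).$$
On a compact set of regular points, complementary vectors satisfy $|m|\le C|c_u^{\mathrm T}m|$. Hence
$$m=O(\Pi)\quad\text{on compact intervals disjoint from }D.\tag{7}$$

Now fix $t_0\in D$. We work on an interval around $t_0$ over which $\mathcal G$ lies in the neighborhood of Lemma 2.1. There $h,s,a,\alpha,\beta,\omega$ are regarded as functions of $t$, and $D=\{s=0\}$. Write
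$$\tau=|t-t_0|,\qquad B=|\beta|,\qquad A=a/s\ \text{ outside }D,$$
and let $B_0,\alpha_0$ be the values of $B,\alpha$ at $t_0$. Steps 1 and 2 do not use (H3).

**Step 1.** We estimate how the trajectory approaches the fold.

By (2) and Lemma 2.1(a), almost everywhere
$$\dot h=a+\beta\cdot\omega+O(s^2),\qquad \dot a=\alpha+O(s).\tag{8}$$
Outside $D$, the first relation becomes
$$2\dot s=A+\beta\cdot\omega/s+O(s).\tag{9}$$

Let $t_1$ be a phase time. Since $\dot h=a+O(s)$, the function $h$ is differentiable at $t_1$ with derivative $a(t_1)$. It has a minimum there, so $a(t_1)=0$. If $S$ is the maximum of $s$ on $[t_1-\theta,t_1+\theta]$, then (8) gives $S^2\le C\theta^2+C\theta S$. Thus
$$a(t_1)=0,\qquad s(t)\le C|t-t_1| .\tag{10}$$

The next lemma is a variant of Glaeser's inequality [10]. Put
$$A^*(B,\alpha)=\tfrac12\big(B+\sqrt{B^2+8\alpha}\big),$$
so that $A^*(A^*-B)=2\alpha$. This number is an eigenvalue of the folded singularity of $2s\dot s=\alpha t+Bs$; for such singularities see [5].

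**Lemma 4.1.**

(a) *If $B_0>0$ and $\alpha_0<B_0^2$, there is $\delta>0$ such that $|A|\le2B-\delta$ near $t_0$, outside $D$.*

(b) *If $\alpha_0>0$, then $t_0$ is isolated in $D$, and $A$ has the sign of $t-t_0$ near $t_0$. With $A_0=A^*(B_0,\alpha_0)$,*
$$|A|\le A_0+C\tau,\qquad \frac1{2s}\le\frac1{(A_0-B_0)\tau}+C .\tag{11}$$

**Proof.** Suppose that on an open interval $J$ we have $|2\dot s-A|\le B_1$ and $\dot a\le\alpha_1$ a.e. outside $D$, where $\alpha_1>0$. Put $A_1=A^*(B_1,\alpha_1)$. We claim that
$$|a(t)|\le A_1s(t)\quad\text{if }t\in J\text{ and }\operatorname{dist}(t,\partial J)>\frac{2s(t)}{A_1-B_1}.\tag{12}$$

Let $W=a-A_1s$. Wherever $W>0$, we have $s>0$ by (10), and
$$2\dot s\ge A_1-B_1,\qquad \dot W\le\alpha_1-\tfrac12A_1(A_1-B_1)=0 .$$
Suppose $W(t)>0$ and move backward from $t$. Then $W$ stays at least $W(t)$, while $s$ reaches zero inside $J$. At that phase time $a=W>0$, contradicting (10). Reversing time excludes $a<-A_1s$. This proves (12).

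For (a), note that $A^*(B_0,B_0^2)=2B_0$. We can therefore choose $B_1>B_0$ and $\alpha_1>\max\{\alpha_0,0\}$ with $A_1<2B_0$. By (8) and (9), the claim applies on a small interval around $t_0$.

For (b), the relations (8) and (10) give $a=\alpha_0(t-t_0)+O(\tau^2)$. This proves the first two assertions. Apply (12) on the interval of radius $N\tau$ around $t_0$, with $N$ large and fixed. There we may take $B_1=B_0+O(\tau)$ and $\alpha_1=\alpha_0+O(\tau)$, and we obtain $|A|\le A_0+C\tau$. The last inequality follows from $1/s=|A|/|a|$ and $2\alpha_0=A_0(A_0-B_0)$. □

**Step 2.** We isolate the part of the costate that drives the multiplier.

Define
$$\psi=E^{\mathrm T}(f_u^{\mathrm T}p-\lambda L_u),$$
with the coefficients evaluated at $(t,\bar x(t),\hat u(t,\bar x(t)))$. These coefficients are Lipschitz in $t$, and $E^{\mathrm T}P=\psi+O(s\Pi)$. With $\mu=m_j\ge0$, Lemma 2.1(b) gives, almost everywhere,
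$$m=\mu\nu+O(\Pi),\qquad \psi=2\mu\omega+O(s\Pi),\qquad |\psi|=2\mu s+O(s\Pi).\tag{13}$$

By (1) and the estimate $\mu s=O(\Pi)$, we have $\bar c_x^{\mathrm T}m=-\mu\nabla_xh+O(\Pi)$. In terms of the nonnegative measure $\sigma=\mu\,dt+\eta_0$, the adjoint equation (3) therefore yields
$$dp=-\nabla_xh\,d\sigma+O(\Pi)\,dt,\qquad d\psi=-\beta\,d\sigma+O(\Pi)\,dt .\tag{14}$$

**Step 3.** We remove the measure.

From now on $\Pi$ is absorbed in the constants. By (H3), we may shrink the interval so that $B$ is bounded away from zero. Put $\hat\beta=\beta/B$, a Lipschitz function of $t$.

Let $t_1$ be a phase time. By (10) and (13), $|\psi(t)|/|t-t_1|\le C(1+\mu(t))$, which is integrable. Since $\psi$ has one-sided limits,
$$\psi(t_1-)=\psi(t_1+)=0 .\tag{15}$$

By (14), $d(\hat\beta\cdot\psi)=-B\,d\sigma+O(1)\,dt$. For phase times $t_1\le t_2$, integration over $[t_1,t_2]$ and (15) give
$$\sigma([t_1,t_2])\le C(t_2-t_1).$$
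Hence $\sigma(D\cap J)\le C|J|$ for every compact subinterval $J$. So $\eta_0$ has a bounded density, and $\mu$ is essentially bounded on $D$.

Cover $D$ by finitely many such intervals and replace $m$ by $m+d\eta/dt$. The new multiplier is complementary, and $\bar H_u$ is unchanged because $\bar c_u^{\mathrm T}\nu=0$ on $D$. Now $p\in W^{1,1}$, and (ii)–(iv) hold.

Suppose $\lambda=0$ and $p\equiv0$. Then (14) gives $\sigma=0$, so $\eta=0$, and (7) and (13) give $m=0$. This contradicts Proposition 2.2. Thus (i) holds.

**Step 4.** We decouple the equations outside $D$.

Let $\vartheta=\hat\beta\cdot\psi/|\psi|$, with $\vartheta=0$ where $\psi=0$. Define
$$F_\pm=|\psi|(1\pm\vartheta)^2,\qquad V_\pm=F_\pm/s .$$
Since $F_++F_-\ge2|\psi|$, the relations (13) give
$$|m|\le C(1+V_++V_-).\tag{16}$$

By (13) and (14),
$$2s\dot\psi=-B|\psi|\hat\beta+O(s).$$
For bounded $\psi$, the functions $F_\pm$ are Lipschitz in $(\psi,\hat\beta)$. At $\psi\ne0$, their derivatives with respect to $\psi$ in the direction $\hat\beta$ are
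$$\vartheta(1\pm\vartheta)^2\pm2(1\pm\vartheta)(1-\vartheta^2)=(1\pm\vartheta)^2(\pm2-\vartheta).$$
It follows that
$$2s\dot F_\pm=-B(\pm2-\vartheta)F_\pm+O(s).\tag{17}$$
This also holds a.e. on $\{\psi=0\}$, where $F_\pm=\dot F_\pm=0$.

The last two relations in (13) imply $|\psi|\,\omega=s\psi+O(s^2)$. Multiplying (9) by $F_\pm$ therefore gives
$$2\dot sF_\pm=(A+B\vartheta)F_\pm+O(s).$$
When we combine this with (17), the terms in $\vartheta$ cancel:
$$2s\dot V_+=-(2B+A)V_++O(1),\qquad 2s\dot V_-=(2B-A)V_-+O(1).\tag{18}$$

**Step 5.** We prove boundedness when $\chi<1$ at $t_0$.

By Lemma 4.1(a), $2B\pm A\ge\delta>0$ on $J\setminus D$, for a compact interval $J$ around $t_0$. By (17) and (18),
$$2s\dot V_+\le-\delta V_++C,\qquad 2\dot F_+\le-BV_++C .$$
So there is a constant $K$ such that both $V_+$ and $F_+$ decrease wherever $V_+>K$.

Suppose $V_+(t)>K$ at a point $t$ of a component of $J\setminus D$ with left end $t_1$. Then $V_+>K$ on all of $(t_1,t]$, and $F_+(t_1+)\ge F_+(t)>0$. By (15), $t_1$ is not a phase time. It is therefore the left end of $J$, and $V_+(t)\le V_+(t_1)$. This proves that $V_+$ is bounded on $J\setminus D$.

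The same argument with time reversed bounds $V_-$. By (16) and Step 3, $m$ is essentially bounded near $t_0$.

**Step 6.** We treat the case $\chi\ge1$ and conclude.

Now $\alpha_0\ge B_0^2$, so Lemma 4.1(b) applies. We have $A_0\ge2B_0$ and
$$\kappa=\frac{A_0-2B_0}{A_0-B_0}.$$

Consider $t<t_0$. Here $A<0$, so $2B-A$ is bounded below by a positive constant. The reversed argument of Step 5 shows that $V_-$ is bounded. For $V_+$, the relations (11) and (18) give
$$\dot V_+=\frac{|A|-2B}{2s}\,V_++O(1/s)\le\Big(\frac\kappa\tau+C\Big)V_++\frac C\tau .$$
Since $\dot\tau=-1$, this means
$$\frac d{dt}\big(\tau^\kappa e^{C\tau}V_+\big)\le C'\tau^{\kappa-1}.$$
Integrating toward $t_0$, we get $V_+=O(\tau^{-\kappa})$ if $\kappa>0$, and $V_+=O(\log(1/\tau))$ if $\kappa=0$. For $t>t_0$, reverse time and exchange $V_+$ and $V_-$. Then (16) gives (6).

Every phase time has a neighborhood containing no other point of $D_*$. This follows from the continuity of $\chi$ if its index is less than one, and from Lemma 4.1(b) otherwise. Since $D$ is compact, $D_*$ is finite. Boundedness of $m$ away from $D_*$ follows from (7), Step 5 and compactness. □

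## 5. Proof of Theorem 3.2

Take $t_0=0$ and put $\alpha_0=\alpha(z_0)$.

**Step 1.** We construct the problem.

For $(t,x)$ near $(0,x_0)$, the function $u\mapsto\nu(t,x)\cdot c(t,x,u)$ is convex, with minimum value $-h$. So no control is feasible if $h<0$. If $h\ge0$, the feasible controls form a convex set containing $\hat u$. By Lemma 2.1(a) and convexity, they all lie within $O(s)$ of $\hat u$. Thus Lemma 2.1 applies to every process whose state stays near $x_0$.

Let $x^0$ solve $\dot x=f(t,x,\hat u(t,x))$ with $x^0(0)=x_0$. Along it $h=\alpha_0t^2/2+O(|t|^3)$, so it defines a process on $[-T,T]$. Set
$$x^*=x^0(-T)-\alpha_0T^2\,\frac{\nabla_xh(0,x_0)}{|\nabla_xh(0,x_0)|^2}.$$
Then $h(-T,x^*)=-\alpha_0T^2/2+O(T^3)<0$, so no process starts at $x^*$.

Any process that costs no more than this one starts within $O(T^2)$ of $x^0(-T)$. Its velocity is bounded, so it stays within $O(T)$ of $x_0$. The velocity sets there are compact and convex, and the standard compactness theorem [15] gives a global minimizer $(\bar x,\bar u)$.

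Along this minimizer $h(-T)=O(T^2)$ and $a=O(T)$, so (8) gives $s=O(T)$. Consequently
$$\dot a=\alpha_0+O(T),\qquad a(t)=\alpha_0t+O(T^2).$$
Since $a(-T)<0<a(T)$, and $h\ge0$ with $\dot h=a+O(s)$, we must have $h(\pm T)>0$. So (H2) holds. By (10) and the strict monotonicity of $a$, there is at most one phase time.

The transversality conditions are
$$p(T)=0,\qquad p(-T)=2\lambda(\bar x(-T)-x^*).$$
If there were no phase time, the multipliers of Proposition 2.2 would satisfy $\eta=0$ and, by (7), $|\dot p|\le C|p|$. Then $p$, $m$ and $\lambda$ would all vanish, which is impossible. So there is exactly one phase time $t_*$. The fold $z_*$ over it is within $O(T)$ of $z_0$.

**Step 2.** We bound the multiplier from below.

Let $(\lambda,p,m)$ satisfy (i)–(iv). By (7), on each side of $t_*$ the costate vanishes either identically or nowhere. Hence $p=0$ on $[t_*,T]$, and (i) forces $p\ne0$ on $[-T,t_*)$. Put
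$$R(\tau)=\int_{t_*-\tau}^{t_*}\mu\,dt .$$
Let $B_*$ and $\alpha_*>0$ be the values of $B$ and $\alpha$ at $t_*$, and let $A_*=A^*(B_*,\alpha_*)$.

We use Steps 1 and 2 of Section 4 at $t_*$, with $\Pi=|p|$. Since $p(t_*)=0$ and $\psi(t_*)=0$, the relations (14) and Gronwall's inequality give
$$|p(t_*-\tau)|\le CR(\tau),\qquad |\psi(t_*-\tau)|\le(B_*+C\tau)R(\tau).$$
In particular $R(\tau)>0$ for small $\tau>0$. By (11) and (13),
$$R'(\tau)=\mu(t_*-\tau)\le\Big(\frac\gamma\tau+C\Big)R(\tau),\qquad \gamma=\frac{B_*}{A_*-B_*}.$$
So $\tau^{-\gamma}e^{-C\tau}R(\tau)$ is nonincreasing, and $R(\tau)\ge\delta\tau^\gamma$ for some $\delta>0$ and all small $\tau$.

If $B_*=0$, then $\gamma=0$, which contradicts $R(\tau)\to0$. This proves (a). If $B_*>0$, then $\gamma=1-\kappa$, which proves (b). □
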